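# Asymptotic Frequencies of Intervals in MPNL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric Propositional Neighborhood Logic (MPNL) can constrain the length of an interval, but not the proportion of intervals that have a given property. We study whether a formula has a model in which given formulae hold on prescribed asymptotic fractions of all intervals. Over the naturals and the integers, with rational targets and fractions measured on windows that grow from the origin, the problem is undecidable, and precisely $\Pi^0_1$-complete. Hardness holds without length constraints, for twelve formulae that must each hold on half of the intervals. If the same limits are required on all windows $[an,bn)$, the problem becomes EXPSPACE-complete, even with length constraints in binary and polynomial conditions on the limits. Over finite linear orders, the limits attainable along models of growing size form a computable semialgebraic set.

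## 1 Introduction

In an interval temporal logic, formulae are evaluated over pairs of time points. Most fragments of Halpern and Shoham's logic of intervals [14] are undecidable. A notable exception is Propositional Neighborhood Logic (PNL), whose two modalities move to an interval adjacent to the current one [6]. Its metric extension MPNL adds bounds on lengths and is decidable over the naturals [5]. Bresolin, Montanari, Sala, and Sciavicco [8] showed that, with bounds in binary, it is EXPSPACE-complete over finite orders, the naturals, and the integers. Other extensions, for instance with an equivalence relation, have been studied since [19].

The procedure of [8] views a model as a triangular grid, called a compass structure. It counts the intervals of each kind in every row up to a threshold, and obtains an infinite model by repeating a finite generator. We ask what happens if the counts matter: *on what fraction of the intervals can a formula hold?* One may want, say, half of all periods to end with a lower load than they began with. To the best of our knowledge, this question has not been considered.

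Periodic models are not enough to answer it. Color the naturals by $\mathbb Z_3$, and call an interval ascending or descending if the color of its right endpoint is that of its left endpoint plus or minus one. In an ultimately periodic coloring the two kinds are equally frequent. If instead the points of $[2^n,2^{n+1})$ get color $n \bmod 3$, ascending intervals are asymptotically twice as numerous as descending ones.

For properties of points, limit averages can be added to linear temporal logic without losing decidability [4], and they are governed by convex hulls of cycles [10]. Comparisons of exact counts, by contrast, make both temporal and two-variable logics undecidable [2, 3, 13]. Our constraints are limits, so they cannot detect a negligible set of intervals, and no single position can be relied on to store information. For graphs, inequalities between limit densities are undecidable when patterns of arbitrary size are allowed [15]. Our patterns have two points. Densities of subwords in long finite words are studied in [1, 18].

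In this paper we answer the question in three settings.

- Over finite orders, the attainable limit frequencies form a computable semialgebraic set (Theorem 1).
- Over $\mathbb N$ and $\mathbb Z$, the existence of a model with given rational frequencies is $\Pi^0_1$-complete. It is hard already for twelve PNL formulae with target $1/2$ (Theorem 3).
- Over $\mathbb N$ and $\mathbb Z$, if the frequencies must be the same on all windows $[an,bn)$, the problem is EXPSPACE-complete (Theorem 4). This extends the bound of [8].

Undecidability thus comes from asking that a *single* model have the right statistics at *every* scale. The proof turns the coloring above into a clock that performs one computation step each time the window doubles. We do not know whether the problem is decidable for a single formula.

Section 2 introduces the logic and the notions of frequency, and Section 3 the basic tools. Section 4 deals with finite orders. Section 5 describes infinite models by their large-scale profiles. Section 6 proves undecidability, and Section 7 gives the EXPSPACE procedure.

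## 2 The logic MPNL and interval frequencies

Formulae of MPNL are given by
$$\varphi::= p\mid \mathsf{len}_{<m}\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond_l\varphi\mid\Diamond_r\varphi ,$$
with $m$ in binary. PNL is the fragment without $\mathsf{len}_{<m}$. The domain $D$ is $\mathbb Z$, $\mathbb N$, or a finite prefix of $\mathbb N$. A model assigns to each letter $p$ a set of intervals $[x,y]$, with $x\le y$. On the interval $[x,y]$:

- $\mathsf{len}_{<m}$ holds iff $y-x<m$;
- $\Diamond_l\alpha$ holds iff $\alpha$ holds on some $[z,x]$;
- $\Diamond_r\alpha$ holds iff $\alpha$ holds on some $[y,z]$.

A *model of* $\varphi$ satisfies $\varphi$ on some interval. Equivalently, it satisfies $\Diamond_r\Diamond_r\Diamond_l\Diamond_l\varphi$ on every interval.

Fix formulae $\varphi,\psi_1,\dots,\psi_d$. A *window* is a finite nonempty set $J$ of consecutive points. Given a model, let $\mathrm{fr}(J)\in[0,1]^d$ list, for each $l$, the fraction of the intervals inside $J$ that satisfy $\psi_l$. For infinite $D$, put $J_n=D\cap[-n,n)$.

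**Definition 1.** Let $c\in[0,1]^d$.

1. A model over $\mathbb N$ or $\mathbb Z$ has *frequency* $c$ if $\mathrm{fr}(J_n)\to c$.
2. It has *steady frequency* $c$ if $\mathrm{fr}([an,bn))\to c$ as $n\to\infty$, for all $a<b$ in $D$.
3. The vector $c$ is a *finite limit frequency* if $\mathrm{fr}(D)\to c$ along some sequence of finite models of $\varphi$ with $|D|\to\infty$.

The *frequency problem* asks, given $\varphi,\psi_1,\dots,\psi_d$ and a rational $c$, whether some model of $\varphi$ has frequency $c$.

Throughout, constants hidden by $O(\cdot)$ may depend on the input.

## 3 Atoms, types, and compass structures

We adapt the notions of [8]. The *closure* consists of the subformulae of $\Diamond_r\Diamond_r\Diamond_l\Diamond_l\varphi,\psi_1,\dots,\psi_d$ and their negations. Let $h$ be its size, and let $k\ge1$ be the least positive integer bounding all its length constants. An interval $[x,y]$ is *long* if $y-x\ge k$, and *short* otherwise.

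An *atom* is a maximal propositionally consistent subset of the closure. For an atom $F$, let $\chi(F)\in\{0,1\}^d$ indicate which $\psi_l$ belong to $F$.

A *type* is a pair $\sigma=(R_\sigma,L_\sigma)$. Here $R_\sigma$ is a set of formulae $\alpha$ with $\Diamond_r\alpha$ in the closure, and $L_\sigma$ is a set of formulae $\alpha$ with $\Diamond_l\alpha$ in the closure. We require $\Diamond_r\Diamond_l\Diamond_l\varphi\in R_\sigma$. The members of $R_\sigma$ and $L_\sigma$ are the right and left *requests* of $\sigma$, and there are at most $h$ of them. Let $T$ be the set of types.

An atom $F$ *fits* an interval $[x,y]$ whose endpoints have types $\sigma,\sigma'$ if the following hold for all formulae of the closure:

- $\mathsf{len}_{<m}\in F$ iff $y-x<m$;
- $\Diamond_l\alpha\in F$ iff $\alpha\in L_\sigma$, and $\Diamond_r\alpha\in F$ iff $\alpha\in R_{\sigma'}$;
- if $\alpha\in F$, then $\alpha\in R_\sigma$ whenever $\Diamond_r\alpha$ is in the closure, and $\alpha\in L_{\sigma'}$ whenever $\Diamond_l\alpha$ is.

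For long intervals this depends only on $\sigma$ and $\sigma'$, and we write $A(\sigma,\sigma')$ for the set of fitting atoms.

**Definition 2.** A *compass structure* consists of a map $\tau:D\to T$ and a labeling of every interval by an atom that fits it. A *witness* for a right (left) request $\alpha$ of a point $x$ is an interval that starts (ends) at $x$ and has $\alpha$ in its label. The structure is *fulfilling* if all requests of all points have witnesses. In that case $\tau$ is called *realizable*.

A model of $\varphi$ yields a fulfilling structure, in which each interval is labeled by the formulae it satisfies. Conversely, by induction on formulae, every fulfilling structure arises in this way from a model of $\varphi$. We identify the two.

The first lemma shows that witnesses are too few to affect frequencies.

**Lemma 1.** *Let $\tau$ be realizable, and label the long intervals by arbitrary fitting atoms. There is a fulfilling structure with types $\tau$ that differs from this labeling on at most $h|J|$ long intervals inside each window $J$.*

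*Proof.* Take any fulfilling structure with types $\tau$ and choose one witness for each request. Copy its labels on these witnesses and on the short intervals. A chosen witness inside $J$ serves one of its endpoints, and each point has at most $h$ requests. ∎

We next show that the realizable sequences are recognized by an automaton. The way witnesses are redirected is a variant of the usual argument for two-variable logic [12, 20].

**Lemma 2.** *There is a finite directed graph $G$, with vertices labeled by types, together with sets of* first *and* last *vertices and families $\mathcal B^-,\mathcal B^+$ of vertex sets, with the following property. A sequence $\tau:D\to T$ is realizable iff it labels an* accepting *walk indexed by $D$, that is, a walk which*

- *starts in a first vertex if $D$ has a minimum, and otherwise visits every set of $\mathcal B^-$ arbitrarily far to the left;*
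- *ends in a last vertex if $D$ has a maximum, and otherwise visits every set of $\mathcal B^+$ arbitrarily far to the right.*

*Vertices are strings of exponential length, the two families have exponentially many members, and adjacency and membership in all these sets are decidable in exponential time.*

*Proof.* A *certificate* for $\tau$ consists of sets $T^-,T^+\subseteq T$, a set $K$ of at most $2h(h+1)|T|$ points, and fitting labels for all short intervals and all intervals with an endpoint in $K$. Call a right request $\alpha$ of a point of type $\sigma$ *deferrable* if $\alpha\in F\in A(\sigma,\sigma')$ for some $\sigma'\in T^+$ and some $F$. Left requests are treated symmetrically, using $T^-$. We require:

1. $A(\tau(x),\tau(y))\neq\emptyset$ for every long $[x,y]$;
2. every type in $T^+$ ($T^-$) occurs infinitely often to the right (left);
3. every request of a point in $K$ has a labeled witness;
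4. every request of any other point has a labeled witness or is deferrable.

Suppose that a certificate exists. Enumerate the deferrable requests of the points outside $K$. Serve each in turn by a still unlabeled long interval, which is available by (2). Label the remaining intervals using (1). The result is fulfilling.

Conversely, take a fulfilling structure and choose a witness for every request. Let $T^+$ and $T^-$ contain exactly the types that occur infinitely often to the right and to the left. Let $K_0$ contain the last $h$ occurrences of each type outside $T^+$ and the first $h$ occurrences of each type outside $T^-$ (all occurrences, if there are fewer). Obtain $K$ by adding the endpoints of the witnesses chosen for the points of $K_0$.

Only (4) may fail. Suppose that a non-deferrable right request of $x\notin K$ has a long witness $[x,y]$ with $y\notin K$. Then $\tau(y)\notin T^+$, so $K_0$ contains $h$ points $z>y$ of type $\tau(y)$. For at least one of them, $[x,z]$ is not the current witness of another request of $x$. Give $[x,z]$ the label of $[x,y]$ and use it as the new witness. No witness chosen for $z$ is lost, since $x\notin K$. Treating all such requests, and their left counterparts, in this way gives a certificate.

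It remains to check certificates by a graph. *Mark* the points of $K$ and, for each of their requests, the other endpoint of one witness. The *record* of a point $x$ contains:

- a part common to all points, giving $T^-$, $T^+$, names for the marked points, the types of the points of $K$, and the labels of the intervals between them;
- the types of the points in $[x-k,x+k]$ and the labels of the short intervals between them, with blanks for positions outside $D$;
- for each marked point $z$, the offset $x-z$ truncated to $[-k,k]$, and, if $z\in K$, the label of the interval with endpoints $x$ and $z$;
- a set $\Gamma\subseteq T$ that includes the types of all points $\le x$.

The vertices of $G$ are the records that pass the following tests. The center $x$ is not blank and its type is in $\Gamma$. All labels fit, and repeated data agree. At most one point of $K$ has offset $0$. Condition (4) holds at $x$ if $x\notin K$. If $x$ is marked as the endpoint of a witness, the corresponding interval is a witness. Finally, $A(\sigma,\tau(x+k))\ne\emptyset$ for all $\sigma\in\Gamma$, unless $x+k$ is blank.

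Along an edge, the common part is kept, the two neighborhoods agree on their overlap, and $\Gamma$ does not shrink. Each offset increases by one, or stays at $-k$, or stays at $k$.

A last vertex has blanks to the right of its center, $T^+=\emptyset$, and all offsets $\ge0$. The family $\mathcal B^+$ contains the set of records with all offsets equal to $k$ and, for each type $\sigma$, the set of records with $\sigma\notin T^+$ or $\tau(x)=\sigma$. First vertices and $\mathcal B^-$ are symmetric. Along an accepting walk each offset is $0$ exactly once, so the walk describes a certificate. Conversely, every certificate gives an accepting walk. ∎

Finally, we describe the frequencies that long intervals can produce once the types are fixed.

**Definition 3.** For a nonnegative $T\times T$ matrix $H$, let $Q(H)$ be the set of vectors
$$\sum_{\sigma,\sigma'}\ \sum_{F\in A(\sigma,\sigma')}m(\sigma,\sigma',F)\,\chi(F),$$
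where $m\ge0$ and $\sum_{F\in A(\sigma,\sigma')}m(\sigma,\sigma',F)=H(\sigma,\sigma')$ for all $\sigma,\sigma'$. For probability distributions $\mu,\nu$ on $T$, we write $Q(\mu,\nu)$ for $Q(\mu\otimes\nu)$.

The relation $g\in Q(H)$ is closed and semialgebraic. To *label a finite set of long intervals according to* $g\in Q(H)$ means the following. Fix weights $m$ for $g$. If $H(\sigma,\sigma')>0$, split the intervals with endpoint types $\sigma,\sigma'$ among the atoms in the proportions $m(\sigma,\sigma',F)/H(\sigma,\sigma')$, up to rounding. All other intervals get arbitrary fitting atoms.

## 4 Frequencies over finite linear orders

In this section we show that boundedly many cycles of $G$ account for every finite limit frequency.

A sequence $\gamma_1,\dots,\gamma_m$ of simple cycles is *feasible* if some finite accepting walk visits a vertex of each, in this order, not necessarily at distinct times. Let $\mu_i$ be the distribution of types on $\gamma_i$. For weights $\lambda_i\ge0$ with sum $1$, put
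$$H(\gamma,\lambda)=\sum_i\lambda_i^2\,\mu_i\otimes\mu_i+2\sum_{i<j}\lambda_i\lambda_j\,\mu_i\otimes\mu_j .$$
Let $\mathcal H$ be the set of these matrices, over all feasible sequences and all weights. The next lemma uses an exchange argument that Stoll devised for two-step nilpotent groups [21].

**Lemma 3.** *The set $\mathcal H$ is compact and semialgebraic, and a definition of it is computable.*

*Proof.* Let $G$ have $s$ simple cycles. It suffices to show that sequences of length less than $(s+1)(|T|^2+1)$ give all of $\mathcal H$.

Consider a sequence of at least this length, with positive weights. Choose $|T|^2+1$ disjoint groups of $s+1$ consecutive indices. Group number $u$ contains two indices carrying the same cycle. Move a weight $t_u$ from the first of them to the second.

The matrix $H$ is an affine function of $t=(t_u)_u$. Indeed, the coefficient of $t_u^2$ is $(1+1-2)\,\mu\otimes\mu=0$, where $\mu$ is the distribution of the repeated cycle. For $u\ne u'$, the coefficient of $t_ut_{u'}$ is $2(\mu-\mu)\otimes(\mu'-\mu')=0$.

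Since $H$ has only $|T|^2$ entries, it is constant along some line through $t=0$. Follow this line until a weight vanishes, and delete the corresponding cycle. The shorter sequence is still feasible. ∎

**Theorem 1.** *The set of finite limit frequencies is $\bigcup_{H\in\mathcal H}Q(H)$. In particular, it is a computable semialgebraic set.*

*Proof.* Let $c\in Q(H(\gamma,\lambda))$. In a walk that shows feasibility, insert $\lfloor n\lambda_i/|\gamma_i|\rfloor$ copies of each $\gamma_i$. As $n\to\infty$, the fraction of intervals with endpoint types $\sigma,\sigma'$ tends to the corresponding entry of $H(\gamma,\lambda)$. Label the long intervals according to $c$ and apply Lemma 1. The resulting models have $\mathrm{fr}(D)\to c$.

Conversely, take models of sizes $n\to\infty$ with $\mathrm{fr}(D)\to c$. Pass to a subsequence on which, for all $\sigma,\sigma',F$, the fraction of intervals that are long and have endpoint types $\sigma,\sigma'$ and label $F$ converges. Then $c\in Q(H)$, where $H$ is the limiting distribution of endpoint types.

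Cut an accepting walk for the model of size $n$ into $O(\sqrt n)$ pieces of length $O(\sqrt n)$. Discard the $O(1)$ pieces that meet several strongly connected components. Decompose every other piece into simple cycles, discarding $O(1)$ points. Listing the cycles piece by piece gives a feasible sequence $\gamma$. Let $\lambda$ be proportional to their lengths.

Only $O(n^{3/2})$ intervals lie inside a piece or have a discarded endpoint. Hence $H(\gamma,\lambda)\to H$, and $H\in\mathcal H$ by Lemma 3. ∎

## 5 Profiles over the naturals and the integers

Let now $D$ be $\mathbb N$ or $\mathbb Z$. By a *component* we mean a strongly connected component of $G$ that contains a cycle. For a component $C$, let $P(C)$ be the convex hull of the type distributions of its simple cycles. We use two standard facts.

- **(P1)** The type distribution of a walk of length $\ell$ inside $C$ is within $O(1/\ell)$ of $P(C)$. This follows by decomposing the walk into simple cycles.
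- **(P2)** For every $\mu\in P(C)$ and every $\ell$, some closed walk from a fixed vertex of $C$ visits all of $C$ and has type counts $\ell\mu+O(1)$. This follows by inserting copies of simple cycles into a fixed closed walk through all of $C$.

Over $\mathbb Z$, components $C^-,C^+$ are *admissible* if $C^-$ meets every set of $\mathcal B^-$, $C^+$ meets every set of $\mathcal B^+$, and $C^+$ is reachable from $C^-$. Over $\mathbb N$ there is no $C^-$, and $C^+$ must instead be reachable from a first vertex.

**Definition 4.** A *profile* consists of admissible components, distributions $\mu_i$ for $i\in D$, and vectors $g_{ij}\in Q(\mu_i,\mu_j)$ for $i<j$ in $D$. We require $\mu_i\in P(C^-)$ for $i<0$ and $\mu_i\in P(C^+)$ for $i\ge0$.

**Lemma 4.** *If a model of $\varphi$ has frequency $c$, then some profile satisfies*
$$\Big\|\sum_{i<j\text{ in }J_n}(g_{ij}-c)\Big\|_\infty\le n\qquad\text{for all }n.\tag{$*$}$$
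*If the frequency is steady, then some profile has $g_{ij}=c$ for all $i<j$.*

*Proof.* An accepting walk for the model eventually stays in one component in each infinite direction, and these components are admissible. Cut $D$ into blocks $I_i=[i\ell,(i+1)\ell)$. By a diagonal argument, there is a sequence of values $\ell\to\infty$ along which all of the following converge:

- the type distribution of $I_i$, to some $\mu_i$;
- the vector $\mathrm{fr}(I_i)$, to some $g_{ii}$;
- for $i<j$, the average of $\chi$ over the intervals from $I_i$ to $I_j$, to some $g_{ij}$.

Only $O(1)$ intervals from $I_i$ to $I_j$ are short. By (P1) and the closedness of $Q$, we obtain a profile. Moreover, if $\mathrm{fr}([a\ell,b\ell))\to c$, then
$$\sum_{a\le i<j<b}(g_{ij}-c)+\frac12\sum_{a\le i<b}(g_{ii}-c)=0 .$$
Taking $[a,b)=J_n$ gives $(*)$. In the steady case the equation holds for all $a<b$, and induction on $b-a$ gives $g_{a,b-1}=c$. ∎

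**Lemma 5.** *For every profile there is a model of $\varphi$ with the following property. For all $a<b$ in $D$, and with $n=\lfloor N/\log N\rfloor$, the difference between $\mathrm{fr}([aN,bN))$ and the average of the $g_{ij}$ over $an\le i<j<bn$ tends to $0$ as $N\to\infty$.*

*Proof.* For each $i\in D$, take the closed walk given by (P2) for $\mu_i$ and $\ell=\lceil\log(|i|+2)\rceil$, and call it block $i$. Concatenate the blocks in order, with a fixed connecting path before block $0$. This gives an accepting walk. For $i<j$, label the long intervals from block $i$ to block $j$ according to $g_{ij}$. Give the other long intervals any fitting atoms, and apply Lemma 1.

The window $[aN,bN)$ and the union of the blocks with indices in $[an,bn)$ differ by $o(N)$ points. All these blocks have length $O(\log N)$. Those with $|i|\ge n/\log n$, which are all but $o(n)$ of them, have length $(1+o(1))\log N$ uniformly. Between two such blocks, the average of $\chi$ before applying Lemma 1 is $g_{ij}+O(1/\log N)$. The remaining intervals, and those changed by Lemma 1, number $o(N^2)$. ∎

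**Theorem 2.** *Over $\mathbb N$ and over $\mathbb Z$, some model of $\varphi$ has frequency $c$ iff some profile satisfies $(*)$. Consequently, the frequency problem is in $\Pi^0_1$.*

*Proof.* The equivalence follows from Lemmas 4 and 5.

There are finitely many choices of admissible components. For each choice, the conditions on a profile, including $(*)$, are closed conditions on a product of compact sets. Hence they have a solution iff, for every $n$, those that involve only indices in $J_n$ have one. For given $n$, this is a sentence of the decidable theory of the real field. ∎

## 6 Undecidability over the naturals and the integers

We first reduce a problem on affine maps to one on infinite words, and then express the latter in PNL.

Limits do not depend on any finite prefix, so we cannot prescribe an initial configuration. We therefore start from Hooper's theorem [16]: it is $\Pi^0_1$-complete whether a Turing machine runs forever from *some* state and *some* infinite tape.

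An *affine system* consists of a finite nonempty set $E\subset(2\mathbb Z)^2$ and a rational affine map $f_e:\mathbb R^2\to\mathbb R^2$ for each $e\in E$. Put $U_e=e+[0,1]^2$. An *orbit* is an infinite sequence $p_0,p_1,\dots$ such that, for every $n$, some $e\in E$ satisfies $p_n\in U_e$ and $p_{n+1}=f_e(p_n)$. The following is essentially Kari's formulation of Hooper's theorem [17]. We recall the argument in the form we need.

**Proposition 1.** *The existence of an orbit is $\Pi^0_1$-hard.*

*Proof.* Let the tape symbols be $0,\dots,B-1$, and put $\beta=2B$. View the tape as two stacks, with the scanned cell on top of the right one. Encode a stack $a_0a_1\dots$ by $\xi=\sum_j2a_j\beta^{-j}$, which lies in $[2a_0,2a_0+1]$. Pushing $a$ is then the map $\xi\mapsto2a+\xi/\beta$, and popping $a$ is its inverse.

Encode a configuration with state $u\in\mathbb N$ by $(2\beta u+\xi_{\rm right},\,\xi_{\rm left})$. For each non-halting pair $(u,a)$ and each symbol $a'$, put $e=(2\beta u+2a,\,2a')$ in $E$. Let $f_e$ perform the transition of the machine when the tops of the stacks are $a$ and $a'$. An infinite computation then gives an orbit.

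Conversely, along any orbit both stack values stay in $[0,\beta]$, so states are passed on correctly. Pushing $a$ onto such a value gives a value in $[2a,2a+1]$. From there only $a$ can be read, and popping it restores the old value. Thus an orbit describes an infinite computation, on the tape whose cells initially hold the symbols found when they are first inspected. ∎

Fix an affine system, and let $\rho\ge1$ bound the absolute values of all coordinates of points in its squares. Let $\Sigma$ be the alphabet of tuples $(i,e,v,r,s)$, where
$$i\in\mathbb Z_3,\quad e\in E,\quad v\text{ is a vertex of }U_e,\quad r\in\{-2\rho,2\rho\}^2,\quad s\in\{0,7\}.$$
We call $i$ the *phase*. For letters $\sigma=(i,e,v,r,s)$ and $\sigma'=(i',e',v',r',s')$, define nine rational numbers $W_l(\sigma,\sigma')$, where $[\![\cdot]\!]$ is $1$ if the condition holds and $0$ otherwise:
$$\begin{aligned}
W_j&=[\![i'=j]\!]\,\big([\![i=j+2]\!]-2[\![i=j+1]\!]\big)\qquad(j=0,1,2),\\
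W_3&=[\![i=i'+1]\!]\,s'-1,\\
(W_4,W_5)&=[\![i=i'+1]\!]\,(v'-r),\\
(W_6,W_7)&=[\![i=i'+2]\!]\,(f_{e'}(v')-r),\\
W_8&=[\![i=i'+1]\!]\,\langle e',v'-r\rangle .
\end{aligned}$$

**Definition 5.** A word $w\in\Sigma^{\mathbb N}$ is *null* if $\sum_{x<y<n}W_l(w_x,w_y)=o(n^2)$ for $l=0,\dots,8$.

The idea is that each phase owns a register, namely the average of $r$ over the letters of that phase seen so far. The first four conditions force the phases to take turns. While one phase rewrites its register, the other two registers are frozen, and the last five conditions check that they hold consecutive points of an orbit. A cyclic clock driven by complementarity conditions also appears in the work of Gamarnik and Katz on the Skorokhod problem [11], where an initial state is given.

**Lemma 6.** *If there is an orbit, then there is a null word.*

*Proof.* Let $p_0,p_1,\dots$ be an orbit, and put $p_{-1}=0$. Fix $w_0$ arbitrarily and choose the other letters independently at random. For $y\in[2^n,2^{n+1})$, the phase of $w_y$ is $i=n\bmod3$, and $e$ is determined by $p_n\in U_e$. The other components have means
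$$\mathbb E v=p_n,\qquad \mathbb E r=\frac{8p_{n+2}-p_{n-1}}7,\qquad \mathbb E s=\frac{7y}{2^{n+1}} .$$
Each of these lies in the convex hull of the allowed values.

Consider the positions before such a $y$, and ignore errors of size $O(1)$. There are $\frac27 2^n$ of phase $i+1$ and $\frac47 2^n$ of phase $i+2$. The expected sums of $r$ over these two sets telescope to $\frac27 2^np_n$ and $\frac47 2^np_{n+1}$. Also $\mathbb E f_e(v)=f_e(p_n)=p_{n+1}$. Substituting in the definitions gives
$$\sum_{x<y}\mathbb E\,W_l(w_x,w_y)=O(1)\qquad(l=0,\dots,8).$$

Hence $S_N=\sum_{x<y<N}W_l(w_x,w_y)$ has mean $O(N)$. Its variance is $O(N^3)$, because terms with disjoint pairs of indices are independent. By Chebyshev's inequality and the Borel–Cantelli lemma, $S_N/N^2\to0$ almost surely along the perfect squares. Between consecutive squares $S_N$ varies by $O(N^{3/2})$. So $w$ is almost surely null. ∎

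**Lemma 7.** *If there is a null word, then there is an orbit.*

*Proof.* *Passing to the limit.* Let $w$ be null, and put
$$\xi^N_\sigma(t)=\frac1N\int_0^{Nt}[\![w_{\lfloor z\rfloor}=\sigma]\!]\,dz .$$
These functions are nondecreasing and 1-Lipschitz, and their sum over $\sigma$ is $t$. By the Arzelà–Ascoli theorem, along a subsequence they converge locally uniformly to functions $\xi_\sigma$ with the same properties. Their derivatives are bounded, so they converge weakly. Since $w$ is null,
$$\sum_{\sigma,\sigma'}W_l(\sigma,\sigma')\int_0^t\xi^N_\sigma\,d\xi^N_{\sigma'}\longrightarrow0\qquad\text{for every }t .$$
Taking the limit and differentiating, we obtain
$$\sum_{\sigma,\sigma'}W_l(\sigma,\sigma')\,\xi_\sigma(t)\,\dot\xi_{\sigma'}(t)=0\qquad\text{for almost every }t>0.\tag{1}$$

For almost every $t$, the numbers $\dot\xi_\sigma(t)$ form a probability distribution on $\Sigma$, whose expectation we denote by $\mathbb E$. Let $X_i$ and $Y_i$ be the sums of $\xi_\sigma$ and of $r\,\xi_\sigma$ over the letters of phase $i$. Put $\Delta_j=X_{j+2}-2X_{j+1}$.

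*The clock.* For $l=0,1,2$, equation (1) says that $\Delta_j\dot X_j=0$ almost everywhere. So $X_j$ and $Y_j$ are constant near any point where $\Delta_j\neq0$. Since $X_0+X_1+X_2=t$, at least one $\Delta_j$ vanishes at every $t>0$. They cannot all vanish, since that would give $X_0=X_1=X_2=0$. Call $t>0$ a *corner* if two of them vanish.

Suppose that $\Delta_j=\Delta_{j+1}=0$ at a corner $t$. Then $X_{j+2}(t)=2t/7$. Near $t$ we have $\Delta_{j+2}\ne0$, so $X_{j+2}$ is constant, and any nearby corner $t'$ satisfies $X_{j+2}(t')=2t'/7$. Thus corners are isolated. They also form a closed subset of $(0,\infty)$.

On an open interval without corners, exactly one $\Delta_i$ vanishes, and by connectedness it is the same one throughout. There $X_{i+1},X_{i+2},Y_{i+1},Y_{i+2}$ are constant, and only phase $i$ has positive probability. Equation (1) for $l=3$ becomes $X_{i+1}\,\mathbb Es=t$, so $t\le7X_{i+1}$. The interval is therefore bounded, and $X_{i+1}>0$ on it. It follows that there is an infinite sequence $t_0<t_1<\cdots$ of consecutive corners.

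Let $i$ be the phase of $(t_n,t_{n+1})$, and write $X_{i+1}=a$ and $X_{i+2}=2a$ there. At each endpoint $\Delta_{i+2}$ or $\Delta_{i+1}$ vanishes, that is, $X_i$ equals $a/2$ or $4a$. As $X_i$ is strictly increasing, it goes from $a/2$ to $4a$. Hence $(X_i,X_{i+1},X_{i+2})$ is proportional to $(1,2,4)$ at $t_n$, and $(X_{i+1},X_{i+2},X_i)$ is proportional to $(1,2,4)$ at $t_{n+1}$. The next interval must therefore have phase $i+1$.

*The orbit.* On $[t_n,t_{n+1}]$, consider the constants
$$p_n=Y_{i+1}/X_{i+1},\qquad p_n'=Y_{i+2}/X_{i+2}.$$
The next phase is $i+1$, so evaluating at $t_{n+1}$ gives $p_{n+1}=p'_n$. Choose $t\in(t_n,t_{n+1})$ at which (1) holds for all $l$. The cases $l=4,\dots,8$ read
$$\mathbb Ev=p_n,\qquad\mathbb Ef_e(v)=p_n',\qquad\mathbb E\langle e,v\rangle=\langle\mathbb Ee,p_n\rangle .$$

If $(\tilde e,\tilde v)$ is an independent copy of $(e,v)$, the first and third equations give $\mathbb E\langle e-\tilde e,\,v-\tilde v\rangle=0$. Now the squares have side $1$ and the points of $E$ have even coordinates. So this scalar product is always nonnegative, and it is positive when $e\neq\tilde e$. Hence $e$ is almost surely constant. Since $U_e$ is convex and $f_e$ is affine, we get $p_n\in U_e$ and $p_{n+1}=f_e(p_n)$. ∎

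The proof also shows that the phases of a null word never have limiting densities. In particular, no null word is ultimately periodic.

**Theorem 3.** *The frequency problem is $\Pi^0_1$-complete over $\mathbb N$ and over $\mathbb Z$. It is hard already for PNL formulae, with $d=12$ and $c=(\frac12,\dots,\frac12)$. Over $\mathbb N$ one can moreover take $\varphi=\top$.*

*Proof.* By Theorem 2, Proposition 1, and Lemmas 6 and 7, it suffices to express the existence of a null word. We begin with $\mathbb N$. Scale the $W_l$ to be integer-valued, and choose an even $q\ge8$ with $|W_l|\le q/2$ for all $l$.

Each point $x$ will carry a *color* $(w_x,\kappa_x)\in\Sigma\times\{0,\dots,q-1\}$. Take enough propositional letters $b_1,\dots,b_m$, and fix a surjection from sets of these letters onto colors. The color of $x$ is the image of the set of letters that hold on some interval starting at $x$. Every coloring arises in this way. On $[x,y]$, the formulae $\Diamond_l\Diamond_rb_j$ and $\Diamond_rb_j$ determine the colors of $x$ and $y$. So every condition on these two colors is expressible in PNL.

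For $l=0,\dots,8$, let $\zeta_l$ express $\kappa_y<q/2+W_l(w_x,w_y)$. Let $\theta_0,\theta_1,\theta_2$ express $w_x=w_y$ together with, respectively,
$$\kappa_x=\kappa_y,\qquad\kappa_x+\kappa_y\equiv1,\qquad\kappa_x+\kappa_y\equiv-1\pmod q .$$
With a fresh letter $p$, put
$$\eta_j=\theta_j\vee(p\wedge\neg\theta_0\wedge\neg\theta_1\wedge\neg\theta_2)\qquad(j=0,1,2).$$
The twelve formulae are $\zeta_0,\dots,\zeta_8,\eta_0,\eta_1,\eta_2$.

Write $\#\alpha$ for the number of intervals inside $J_n$ that satisfy $\alpha$, and $N_{\sigma,\kappa}$ for the number of points of $J_n$ with color $(\sigma,\kappa)$. Call a coloring *fair* if $N_{\sigma,\kappa}-N_{\sigma,\kappa'}=o(n)$ for all $\sigma,\kappa,\kappa'$. In a fair coloring, the values of $\kappa$ attached to each letter are equidistributed on every subwindow of $J_n$, up to a uniform error $o(n)$. Summing over $y$ for each fixed $x$ then gives
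$$\#\zeta_l=\tfrac12\#\top+\frac1q\sum_{x<y\text{ in }J_n}W_l(w_x,w_y)+o(n^2).\tag{2}$$

Suppose that all twelve formulae have frequency $1/2$. Then $\#\theta_0-\#\theta_j=\#\eta_0-\#\eta_j=o(n^2)$ for $j=1,2$. Since $q$ is even, the maps $\kappa\mapsto\pm1-\kappa \pmod q$ are involutions without fixed points. Therefore
$$\#\theta_0-\#\theta_j=\frac14\sum_{\sigma,\kappa}\big(N_{\sigma,\kappa}-N_{\sigma,\pm1-\kappa}\big)^2+O(n),$$
with sign $+$ for $j=1$ and $-$ for $j=2$. The two involutions generate a transitive group on $\mathbb Z_q$, so the coloring is fair. By (2), $w$ is null.

Conversely, let $w$ be null. Number the occurrences of each letter cyclically modulo $q$ to define $\kappa$. This coloring is fair, so each $\zeta_l$ has frequency $1/2$ by (2).

To define $p$, consider the intervals that lie inside $J_{n+1}$ but not inside $J_n$, and let $S$ be their number. Let $S_j$ of them satisfy $\theta_j$. The three numbers $S_j$ differ by $O(1)$ and are at most $S/8+O(1)$. For large $n$, we can thus make $p$ true on exactly $\lfloor S/2\rfloor-S_0$ of these intervals, chosen among those that satisfy no $\theta_j$. Each $\eta_j$ then holds on $S/2+O(1)$ of them, and so has frequency $1/2$.

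Over $\mathbb Z$, add to $\Sigma$ a letter $\$$, and let every $W_l$ be zero when either argument is $\$$. Let $\varphi$ say that some interval goes from a $\$$-point to another letter, and that no interval goes from another letter to a $\$$-point. This is expressible in PNL, using the prefix $\Diamond_r\Diamond_r\Diamond_l\Diamond_l$ for "some interval".

In a model of $\varphi$, the $\$$-points form a half-line $(-\infty,x_0)$. Each letter occurs on only one side of $x_0$, so fairness again gives equidistribution on subwindows, and (2) holds. The sum in (2) now concerns only the word $w_{x_0}w_{x_0+1}\cdots$. Both directions of the argument go through unchanged, with $\$$ placed on the negative points in the second. ∎

## 7 An EXPSPACE decision procedure for steady frequencies

Requiring the same frequency on all windows $[an,bn)$ restores decidability, because one distribution for each infinite direction then suffices.

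**Lemma 8.** *Over $\mathbb Z$, some model of $\varphi$ has steady frequency $c$ iff there are admissible components $C^-,C^+$ and distributions $\mu^\pm\in P(C^\pm)$ such that*
$$c\in Q(\mu^-,\mu^-)\cap Q(\mu^-,\mu^+)\cap Q(\mu^+,\mu^+).\tag{3}$$
*Over $\mathbb N$ the same holds with only $C^+$, $\mu^+$, and the last of the three sets.*

*Proof.* Given such a model, Lemma 4 provides a profile with $c\in Q(\mu_i,\mu_j)$ for all $i<j$. Let $\mu^\pm$ be accumulation points of $\mu_i$ as $i\to\pm\infty$. Then (3) follows from the closedness of $Q$.

Conversely, put $\mu_i=\mu^-$ for $i<0$, $\mu_i=\mu^+$ for $i\ge0$, and $g_{ij}=c$. By (3) this is a profile, and Lemma 5 gives the model. ∎

Let $\Phi(c)$ be a Boolean combination of polynomial inequalities with integer coefficients. The following nondeterministic procedure decides whether some model of $\varphi$ over $\mathbb Z$ has a steady frequency that satisfies $\Phi$. Over $\mathbb N$, one drops $v^-$ and $\mu^-$ and uses the corresponding notion of admissibility.

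1. Guess vertices $v^-$ and $v^+$ of $G$. Verify, by reachability tests, that they lie in admissible components.
2. In each of the two components, guess $|T|$ closed walks of length at most $|G|$, one vertex at a time. Store only their type counts, in binary.
3. Write down an existential sentence over the reals stating that there are $c$, convex combinations $\mu^-$ and $\mu^+$ of the respective guessed distributions, and weights as in Definition 3, such that (3) and $\Phi(c)$ hold. Accept iff this sentence is true.

The distribution of a closed walk in $C$ belongs to $P(C)$. By Carathéodory's theorem, every point of $P(C)$ is a convex combination of the distributions of $|T|$ simple cycles. So the procedure is correct by Lemma 8.

By Lemma 2, vertices and counters take exponential space. The sentence in step 3 has exponential size, and the existential theory of the reals is in PSPACE [9]. Savitch's theorem removes the nondeterminism. Finally, plain satisfiability is the special case $d=1$, $\psi_1=\top$, $c=1$, and it is EXPSPACE-hard [7, 8]. We have proved the following.

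**Theorem 4.** *Over $\mathbb N$ and over $\mathbb Z$, the following problem is EXPSPACE-complete: given MPNL formulae $\varphi,\psi_1,\dots,\psi_d$, with length constraints in binary, and a Boolean combination $\Phi$ of polynomial inequalities with integer coefficients, decide whether some model of $\varphi$ has a steady frequency satisfying $\Phi$.*
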